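# Liquidity Thresholds for One-Round Aggregation in Evidence Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An evidence market pays for evidence by lowering the liquidity of a logarithmic market scoring rule. Its incentive guarantee concerns a trader who acts once, but a trader who can return may prefer to let others submit first. We determine how fast liquidity must fall to prevent this.

We consider exogenously resolved markets that close at a geometrically distributed time. Traders are risk neutral and share a prior. Their private information consists of commonly known numbers of verifiable pieces of evidence, all of equal quality. If liquidity at least halves with each piece, then in every Nash equilibrium the price always reflects all the information of the traders who have arrived. If traders know the trading order, a linear decline suffices for the price to be fully informed once everyone has moved. Both results hold for every finite information structure.

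For traders who hold one piece each and move cyclically, we prove three further results. Our condition for one-round aggregation is necessary if the guarantee is to hold at every closing rate. Under that condition and a full-support prior, immediate submission is a perfect Bayesian equilibrium. Finally, for every convex schedule we find the exact worst-case fraction of information lost as the closing rate vanishes. When liquidity shrinks by a factor $\rho$ per piece, this fraction is $\max\{0,2\rho-1\}$.

## 1. Introduction

Prediction markets are meant to combine information that no single participant has. Their theoretical guarantees are weakest when that information is useful only in combination. Traders with complementary signals may delay until their last opportunity, and for some events the price never becomes informative.

The evidence markets of Hossain, Andrade, Zang and Chen (2026) give traders a second action. Besides moving the price, a trader can submit evidence. This lowers the liquidity parameter $\beta$ and earns her the decrease times the entropy of her belief. Under exogenous resolution, any decreasing schedule makes full submission optimal for a trader who acts once. We ask what happens when she can come back: *when is evidence submitted, and how does the answer depend on the schedule?*

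The difficulty already appears with two traders. Alice and Bob each hold a verifiable random bit, and the event is the parity of the two bits. Write $\beta_k$ for the liquidity after $k$ submissions. Whoever submits first earns $(\beta_0-\beta_1)\log 2$. The other then knows the outcome and earns $\beta_1\log 2$. If $\beta_1>\beta_0/2$, each wants to go second. In general, traders can also bluff, release evidence gradually, or reward one another for waiting. Our results show that parity nevertheless identifies the right threshold.

**Our Contribution:** Section 3 sets out the model used throughout. Resolution is exogenous, and the market closes with probability $\delta>0$ after each move. Risk-neutral traders share a prior and hold $M$ verifiable pieces of equal quality. They know how many pieces each of them holds and have no other private information.

Section 4 gives two guarantees that hold for every finite prior and every Nash equilibrium. If each piece at least halves liquidity, the price always equals the posterior given the evidence of everyone who has arrived, for any arrival process independent of the evidence and outcome (Theorem 1). If traders know the order and $\beta_k/(M-k)$ never rises, the price is fully informed once everyone has moved (Theorem 2). The platform needs to know neither the prior nor the order.

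The remaining results concern $N$ traders who hold one piece each and move cyclically. Under the second condition and a full-support prior, immediate submission is a perfect Bayesian equilibrium (Theorem 3). Section 5 shows that if the condition fails, the market can close with an uninformative price with probability bounded away from zero as $\delta\to0$ (Theorem 4). For convex schedules, the worst-case fraction of information lost tends to exactly $\max\{0,\,2\beta_{N-1}/\beta_{N-2}-1\}$ (Theorem 5). Section 6 draws consequences for platform design, and Section 7 discusses open questions.

## 2. Related Work

**Evidence and explanations in markets:** The mechanism we study, and its loss bound, are due to Hossain et al. (2026), who build on the market scoring rules of Hanson (2003). Srinivasan et al. (2025) elicit rationales from experts who report in sequence. Neither paper studies when a participant with repeated opportunities chooses to disclose.

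**Aggregation with forward-looking traders:** Ostrovsky (2012) proves that separable securities aggregate information in the limit in every equilibrium. For each non-separable security, such as parity, aggregation can fail under some prior. Chen and Waggoner (2016) address speed. Under their strictness and distinguishability conditions, traders rush when signals are strong substitutes and delay when they are strong complements. They also give negative results on making signals substitutes by choosing the scoring rule.

Our positive results require neither separability nor substitutability, and they give exact aggregation in finite time. In return they use verifiable evidence, which those models lack. Theorem 4 shows that verifiability alone is insufficient.

**Discounted markets:** Reducing payments over time to discourage delay was proposed by Chen et al. (2010). Ban (2018) uses discounting to restore prompt truthfulness for normally distributed signals. Discounting does not help with parity, since no trader disagrees with the opening price. In an evidence market the decline is caused by submissions, and the submitter collects it.

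**Disclosure and timing games:** We add up unilateral deviations and compare the sum with total payoffs. This follows the smoothness method (Roughgarden, 2015) and is related to Ostrovsky's comparison of immediate profits with continuation values. Theorem 3 combines the skeptical beliefs of Grossman (1981) and Milgrom (1981) with the maximum-entropy minimax argument of Grünwald and Dawid (2004). Theorem 4 embeds a war of attrition in the market; see Hendricks et al. (1988) and Park and Smith (2008) for such timing games.

## 3. Model

**Evidence and Beliefs:** An event has outcome $\omega\in[n]$, which traders cannot influence. There are $N\ge2$ risk-neutral traders. Trader $i$ holds $m_i\ge1$ pieces of evidence, whose contents form a finite-valued random vector $X_i$. This is her only private information. Write $X=(X_1,\dots,X_N)$ and $M=\sum_i m_i$. The numbers $m_i$ and the joint law $P$ of $(\omega,X)$ are common knowledge among traders.

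A piece can be withheld but not falsified, and it becomes public when submitted. Every piece has quality one. A liquidity schedule is therefore a sequence $\beta_0>\beta_1>\dots>\beta_M>0$, and we write $\Delta_k=\beta_k-\beta_{k+1}$.

**Market Structure:** We run the evidence-augmented scoring rule with returning traders.

**Definition 1.** The opening price $q_0$ is uniform. At time $t=1,2,\dots$, trader $a_t$ observes the public history $h_{t-1}$, submits any subset of her remaining pieces, and reports a distribution $q_t$. Let $k_t$ be the number of pieces submitted so far and let $Y_t=-\log q_t(\omega)$. The move pays
$$\beta_{k_{t-1}}Y_{t-1}-\beta_{k_t}Y_t .$$
After each move the market closes with probability $\delta\in(0,1)$. The last move is denoted by $L$.

It is convenient to generate play for all $t$, draw $L$ independently, and count payoffs only up to $L$. The arrival sequence $(a_t)$ may be random but is independent of $(\omega,X)$, of $L$ and of traders' coin flips. We call the order *known* if it is deterministic and includes every trader. It is *cyclic* if it is $1,\dots,N,1,\dots,N,\dots$.

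A trader *leaves* if she thereafter submits nothing and repeats the standing price, which earns zero. A trader who moves the price of the realized outcome to zero receives total payoff $-\infty$.

**Definition 2.** An *equilibrium* is a Nash equilibrium, possibly randomized, with $\mathbb E\sum_{t\le L}Y_t<\infty$, so that expected payoffs are defined. It is *perfect Bayesian* if traders act optimally at every history, under beliefs that follow Bayes' rule wherever it applies.

**Market Desiderata:** Let $p_t$ be the posterior on $\omega$ given all the evidence held by traders who have moved by time $t$. Let $M_t$ be the number of those pieces. Let $p^*=P(\cdot\mid X)$, and put $S_t=-\log p_t(\omega)$ and $S=-\log p^*(\omega)$. For a known order, let $T$ be the first time by which everyone has moved.

**Definition 3.** An equilibrium aggregates *immediately* if $q_t=p_t$ almost surely for all $t\ge1$. It aggregates *in one round* if $q_t=p^*$ almost surely for all $t\ge T$.

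We write $\mathbb E[V;A]$ for $\mathbb E[V\mathbf 1_A]$ and repeatedly use Gibbs' identity. If $\nu$ is the conditional law of $\omega$ given a $\sigma$-field $\mathcal G$, and a forecast $q$ and a weight $c\ge0$ are $\mathcal G$-measurable, then
$$\mathbb E[-c\log q(\omega)]=\mathbb E[-c\log\nu(\omega)]+\mathbb E[c\,D_{\rm KL}(\nu\|q)].\tag{1}$$
In particular, let $\mathcal G$ be generated by the arrival sequence, $L$, all coin flips, and the evidence of those who have moved by time $t$. Play up to $t$ is then measurable, and $\nu=p_t$. Adding all of $X$ gives $\nu=p^*$.

**Proposition 1.** An equilibrium always exists.

*Proof.* Let each trader submit everything at her first move, report the posterior given the submitted evidence, and leave. Any departure is visible, and after one everybody leaves. A deviator then learns nothing further about $\omega$, and her remaining payoffs telescope to those of a single move. By (1), the best single move is to submit everything she has and report her belief. This is what the strategy prescribes. ∎

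This equilibrium relies on threats that need not be credible, and it says nothing about other equilibria. We address both issues next.

## 4. Aggregation in Every Equilibrium

### 4.1 Arbitrary Arrivals

We begin with the halving condition
$$\beta_{k+1}\le\beta_k/2\qquad(0\le k\le M-2).\tag{Half}$$

**Theorem 1.** Under (Half), every equilibrium aggregates immediately, for every prior and arrival process. Moreover, almost surely at each $t\ge1$, either $k_t=M_t$ or $q_t(\omega)=1$.

*Proof.* Give each trader the following deviation. At her first move, say at time $t$, she submits everything. If $k_{t-1}=M_{t-1}$, she has seen all earlier traders' evidence and reports $p_t$. Otherwise she repeats the standing price. She then leaves.

In the first case she earns
$$\beta_{M_{t-1}}Y_{t-1}-\beta_{M_t}S_t.\tag{2}$$
In the second case, put $k=k_{t-1}$, so that $k+1\le M_{t-1}\le M-1$. She earns at least
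$$\Delta_kY_{t-1}\ge\beta_{k+1}Y_{t-1}\ge\beta_{M_{t-1}}Y_{t-1},$$
which is at least (2).

None of these deviations is profitable. Total expected equilibrium payoff is therefore at least the expected sum of (2) over first moves $t\le L$. For $t\ge2$, identity (1) shows that replacing $Y_{t-1}$ by $S_{t-1}$ can only lower this expectation. Since $\beta_{M_t}S_t$ changes only at first moves, the resulting sum telescopes to $\beta_0Y_0-\beta_{M_L}S_L$.

Total equilibrium payoff is $\beta_0Y_0-\beta_{k_L}Y_L$. Hence
$$\mathbb E[\beta_{M_L}S_L]\ge\mathbb E[\beta_{k_L}Y_L]=\mathbb E[\beta_{k_L}S_L]+\mathbb E[\beta_{k_L}D_{\rm KL}(p_L\|q_L)].$$
Because $\beta_{k_L}\ge\beta_{M_L}>0$, we obtain $q_L=p_L$ and $(\beta_{k_L}-\beta_{M_L})S_L=0$ almost surely. Finally, $L$ is independent of play and takes every positive integer value with positive probability. Both conclusions therefore hold at every $t$. ∎

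Halving is expensive, since opening liquidity must be exponentially larger than final liquidity. A known order allows a much slower decline.

### 4.2 Known Orders

The relevant condition is that liquidity per outstanding piece never rises:
$$\frac{\beta_k}{M-k}\ \text{ is non-increasing for }0\le k\le M-1.\tag{Lin}$$
Equivalently, $(M-k)\Delta_k\ge\beta_k$ for all $k\le M-2$. Condition (Half) implies (Lin). Condition (Lin) also holds for the linear schedule $\beta_k=(M-k)b$ for $k<M$, with any $\beta_M\in(0,b)$.

The idea is that a trader who withholds gives up a payment she could take now. Future profits must compensate her for it. All withholders draw those profits from the same remaining subsidy.

Let $\ell=a_T$ be the last trader to arrive. For $i\ne\ell$, let $t_i$ be her last move before $T$, and let $w_i$ be the number of pieces she still holds after it. Define
$$w=\sum_{i\ne\ell}w_i,\qquad c_i=\beta_{k_{t_i}}-\beta_{k_{t_i}+w_i},\qquad Z=-\log\Pr(\omega\mid h_{T-1},X_\ell).$$

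**Lemma 1.** For every schedule and known order, every equilibrium satisfies
$$\mathbb E[\beta_{k_L}Y_L\mid L\ge T]\le\mathbb E\Big[\Big(\beta_{M-w}-\sum_{i\ne\ell}c_i\Big)Z\Big].$$

*Proof.* Let $W_i$ be trader $i$'s payoff from moves after $T$, and let $\pi=\Pr(L\ge T)$.

Trader $i\ne\ell$ can follow her strategy until $t_i$, make its prescribed report there, submit everything, and leave. She gains $c_iY_{t_i}$ if the market reaches $t_i$, and she gives up $W_i$. Therefore
$$\mathbb E W_i\ge\pi\,\mathbb E[c_iY_{t_i}]\ge\pi\,\mathbb E[c_iZ].$$
The second inequality follows from (1), because $c_i$ and $q_{t_i}$ are determined by $h_{T-1}$.

Trader $\ell$ can submit everything at $T$, report her posterior, and leave. Therefore
$$\mathbb E W_\ell\ge\pi\,\mathbb E[\beta_{k_T}Y_T-\beta_{M-w}Z].$$
On the other hand, telescoping gives
$$\sum_i\mathbb EW_i=\pi\big(\mathbb E[\beta_{k_T}Y_T]-\mathbb E[\beta_{k_L}Y_L\mid L\ge T]\big).$$
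Add the $N$ inequalities and cancel $\mathbb E[\beta_{k_T}Y_T]$. ∎

The cancellation removes the price at time $T$ from the bound. This is why we never need to describe how traders bluff.

**Theorem 2.** Under (Lin), every equilibrium aggregates in one round, for every prior and known order. Moreover, almost surely, either all evidence has been submitted by time $T$ or $q_T(\omega)=1$.

*Proof.* For $1\le u\le M$ put $b_u=\beta_{M-u}/u$, which is non-decreasing in $u$.

Suppose $w\ge1$, and let $u_i=M-k_{t_i}$. The pieces outstanding after $t_i$ include all $w$ withheld pieces and all of trader $\ell$'s pieces. Thus $u_i>w\ge w_i$, and
$$c_i=u_ib_{u_i}-(u_i-w_i)b_{u_i-w_i}\ge w_ib_{u_i}\ge w_ib_w.$$
Summing gives $\sum_{i\ne\ell}c_i\ge wb_w=\beta_{M-w}$.

If $w=0$, all $c_i$ vanish and trader $\ell$ knows $X$, so $Z=S$. Lemma 1 and (1) now give
$$\beta_M\,\mathbb ES\ge\mathbb E[\beta_{k_L}S\mid L\ge T]+\mathbb E[\beta_{k_L}D_{\rm KL}(p^*\|q_L)\mid L\ge T].$$
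Hence $q_L=p^*$ and $(\beta_{k_L}-\beta_M)S=0$ almost surely on $\{L\ge T\}$. Independence of $L$ gives both conclusions. ∎

### 4.3 Supporting Submission with Credible Beliefs

For the rest of the paper, each trader holds one piece, so $M=N$, and the order is cyclic. A *holder* is a trader who has not yet submitted. We write $\gamma=1-\delta$.

A holder may know that the other traders' evidence will mislead the market, and hope to profit by correcting it later. The next lemma provides a single belief about her evidence that limits this profit, whatever she actually holds.

**Lemma 2.** Let $\{P_x\}$ be finitely many full-support laws of a pair $(\omega,z)$ on a finite product set. Let $r$ be a full-support forecast of $\omega$. There is a mixture $\sum_x\mu(x)P_x$ whose conditional law $Q_\mu(\omega\mid z)$ satisfies
$$\mathbb E_x[-\log Q_\mu(\omega\mid z)]\le\mathbb E_x[-\log r(\omega)]\qquad\text{for every }x.$$

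*Proof.* Put $g(\mu,Q)=\sum_x\mu(x)\,\mathbb E_x[\log r(\omega)-\log Q(\omega\mid z)]$. By (1),
$$f(\mu):=g(\mu,Q_\mu)=\min_Qg(\mu,Q)\le g(\mu,r)=0.$$
Let $\mu$ maximize the continuous function $f$. Fix $x$, write $e_x$ for its point mass, and set $\mu_s=(1-s)\mu+se_x$ for $s\in(0,1]$. Then
$$f(\mu)\ge f(\mu_s)\ge(1-s)f(\mu)+s\,g(e_x,Q_{\mu_s}).$$
Thus $g(e_x,Q_{\mu_s})\le f(\mu)\le0$. Let $s\to0$. ∎

**Theorem 3.** Suppose each trader holds one piece, the order is cyclic, $P$ has full support, and (Lin) holds. There is a perfect Bayesian equilibrium in which, at every history, the mover submits any evidence she has and reports her belief.

*Proof.* Public beliefs take the form $P(\omega,x)\prod_j\phi_j(x_j)$, normalized, with all $\phi_j=1$ initially. Trader $i$'s own belief replaces $\phi_i$ by the indicator of her true evidence. When she submits, the public $\phi_i$ becomes that indicator. Moves by non-holders do not change beliefs.

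Suppose holder $i$ reports $r$ without submitting. Let $P_x$ be her belief about $(\omega,X_{-i})$ when her evidence is $x$. These laws share a support of product form, so Lemma 2 applies. Reset $\phi_i$ so that the public belief gives her evidence the law $\mu$ from the lemma, chosen measurably in $r$. If $r$ lacks full support, her expected payoff is $-\infty$ and we leave beliefs unchanged. These rules agree with Bayes' rule whenever it applies.

Prescribed reports are bounded away from zero, so a deviator's future payoff per move is bounded above. Since the horizon is geometric, it suffices to check one-move deviations. We omit the term $\beta_{k_{t-1}}Y_{t-1}$, which the mover cannot affect.

If she submits, or has already submitted, her report affects nobody's later actions. Reporting her belief is then optimal by (1).

Now suppose she holds $x$, withholds it when $k$ pieces are public, and reports $r$. Put $C=\mathbb E_x[-\log r(\omega)]$. She moves again with probability $\gamma^N$. By then everyone else has submitted and the price is $Q_\mu(\cdot\mid X_{-i})$. Lemma 2 bounds her payoff by
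$$-\beta_kC+\gamma^N\big(\beta_{N-1}C-\beta_N\mathbb E_xS\big).\tag{3}$$

If $k\le N-2$, condition (Lin) gives $\Delta_k\ge\beta_k/(N-k)\ge\beta_{N-1}$. Then (3) is at most $-\beta_{k+1}C$, her payoff from submitting with the same report.

If $k=N-1$, she already knows $X$, so $C\ge\mathbb E_xS$. Then (3) is at most $-\beta_N\mathbb E_xS$, her prescribed payoff. ∎

## 5. Delay under Slower Schedules

### 5.1 A War of Attrition

We now show that any violation of (Lin) permits a lasting failure. In the *parity prior*, the $X_i$ are independent uniform bits and $\omega$ is their sum modulo two.

**Theorem 4.** Suppose each trader holds one piece, the order is cyclic, and (Lin) fails. Let $k\le N-2$ be the largest index with $(N-k)\Delta_k<\beta_k$. For the parity prior and all small $\delta$, there is a perfect Bayesian equilibrium in which the market closes at the uniform price with probability at least
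$$1-\frac{(N-k)\Delta_k}{\beta_k}-o(1)\qquad(\delta\to0).$$

*Proof.* Traders always report their beliefs and regard unseen bits as independent and uniform, with one exception. If a sole remaining holder moves without submitting, the others adopt the belief about her bit that makes her report correct. Her subsequent payoffs then telescope, so it is optimal for her to submit and report $\omega$ at once.

No other report affects anyone's later actions, so reporting beliefs is optimal. The prescribed price stays uniform until a sole holder moves.

What remains is a timing game. Call the number of submissions the *level*. In units of $\log2$, submitting at level $j$ pays $v_j=\Delta_j$ for $j\le N-2$, and $v_{N-1}=\beta_{N-1}$. We specify decisions that do not depend on the bits, which makes the beliefs above consistent.

*Levels above $k$.* Everyone submits at once. A holder who instead waits at level $j\le N-2$ becomes the last holder and gets $\gamma^N\beta_{N-1}$. By maximality of $k$, we have $\Delta_j\ge\beta_j/(N-j)\ge\beta_{N-1}$, so waiting is unprofitable.

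*Level $k$.* Each of the $u=N-k$ holders submits on her turn with probability $p$. Suppose one waits, and the $d$-th holder after her is the first to submit. Her next turn then comes at level $N-d$. She is indifferent precisely when $\gamma^NF(p)=v_k$, where
$$F(p)=\sum_{d=1}^{u-1}p(1-p)^{d-1}v_{N-d}+(1-p)^{u-1}v_k.$$
Here $F(0)=v_k$ and
$$g:=F'(0)=\sum_{j>k}v_j-(u-1)v_k=\beta_k-u\Delta_k>0.$$
By the inverse function theorem, for small $\delta$ there is a solution $p=Nv_k\delta/g+O(\delta^2)$.

*Levels below $k$.* With this continuation fixed, we have a discounted stochastic game whose state is the set of holders and the mover. Every discounted stochastic game with finitely many players, states and actions has a stationary profile that is an equilibrium from every state (Fink, 1964). Use such a profile.

The market either closes below level $k$ or reaches it. At level $k$, a block of $N$ moves ends that level by closure with probability $N\delta+O(\delta^2)$. It ends the level by submission with probability $up+O(\delta^2)$. The probability that closure comes first therefore tends to
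$$\frac{g}{g+uv_k}=1-\frac{u\Delta_k}{\beta_k}.\tag{4}$$
Closure at any level up to $k$ leaves the price uniform. ∎

Keeping the market open longer does not remove this failure. As $\delta$ falls, holders wait proportionally longer.

### 5.2 The Exact Loss for Convex Schedules

Call a schedule *convex* if $\Delta_0\ge\dots\ge\Delta_{N-2}$. For these schedules, the preceding failure is asymptotically the worst possible. Write $H(\omega)$ for the prior entropy, and put
$$\kappa_t=D_{\rm KL}(p^*\|q_t),\qquad\lambda=\max\{0,\ 2\beta_{N-1}/\beta_{N-2}-1\}.$$

**Theorem 5.** Suppose each trader holds one piece, the order is cyclic, the schedule is convex, and $\delta\le1/2$. For every prior, every equilibrium satisfies
$$\mathbb E\kappa_L\le(\lambda+6N\delta)\,H(\omega).$$
The supremum of $\mathbb E\kappa_L/H(\omega)$, over priors with $H(\omega)>0$ and their equilibria, tends to $\lambda$ as $\delta\to0$.

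*Proof.* Let $\tau$ be the first time with $k_\tau=N-1$, and let $\sigma$ be the remaining holder's next turn. Both are infinite if that level is never reached. We split the error according to when the market closes.

*Step 1: $L\ge N$ and at least two holders remain.* Apply Lemma 1 with $T=N$. If $w\ge1$ of the first $N-1$ traders withhold, each does so at a level at most $N-1-w$. Convexity gives
$$\beta_{N-w}-\sum_{i<N}c_i\le s_w:=\beta_{N-w}-w\Delta_{N-1-w}.$$
Since $s_{w+1}-s_w=(w+1)(\Delta_{N-1-w}-\Delta_{N-2-w})\le0$, we have
$$s_w\le s_1=2\beta_{N-1}-\beta_{N-2}\le\lambda\beta_{N-2}.$$
Also $\mathbb EZ\le H(\omega)$, and $Z=S$ when $w=0$. Thus
$$\mathbb E[\beta_{k_L}Y_L\mid L\ge N]\le\lambda\beta_{N-2}H(\omega)+\beta_N\mathbb ES.$$
By (1), the left side is at least $\beta_{N-2}\,\mathbb E[\kappa_L\mathbf 1_{\{k_L\le N-2\}}\mid L\ge N]+\beta_N\mathbb ES$. This case therefore contributes at most $\lambda H(\omega)$.

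*Step 2: $L\ge\sigma$.* At $\sigma$, the holder can submit, report $p^*$ and leave. Each other trader can leave at that time. Summing the corresponding equilibrium inequalities gives
$$\mathbb E[\beta_{N-1}Y_{\sigma-1}-\beta_{k_L}Y_L;\,L\ge\sigma]\ge\mathbb E[\beta_{N-1}Y_{\sigma-1}-\beta_NS;\,L\ge\sigma].$$
By (1), $\kappa_L=0$ almost surely on this event.

*Step 3: the remaining times.* Otherwise $L$ belongs to
$$B=\{1,\dots,N-1\}\cup\{t:\tau\le t<\sigma\},$$
a set of at most $2N$ times. We first bound how badly the market can be mispriced at any one time.

Let $Z_t=-\log\Pr(\omega\mid h_t)$. Take an event determined by $h_t$ on which $k_t$ equals a fixed $k$, and let $A$ be its intersection with $\{L\ge t\}$. Put $D=\mathbb E[Y_t-Z_t;A]$. We bound each trader's expected payoff on $A$ from moves after $t$.

- Whenever her prescribed move would lead to $A$, trader $a_t$ can replace its report by the public posterior it would have induced, and leave. Her later payoff must therefore be at least $\beta_kD$.
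- Trader $a_{t+1}\ne a_t$ can report that posterior, submit nothing and leave. Her later payoff must be at least $\gamma\beta_kD$.
- Everyone else can leave and obtain zero.

These payoffs total at most $\beta_k\mathbb E[Y_t;A]$. Hence $(1+\gamma)D\le\mathbb E[Y_t;A]$. Using $\gamma\ge1/2$ and then (1),
$$\mathbb E[Y_t;A]\le3\,\mathbb E[Z_t;A]\le3\,\mathbb E[-\log P(\omega);A].$$

The event $\{t\in B\}$ is determined by $h_t$. Summing over $k$ and $t$ gives
$$\mathbb E[\kappa_L;L\in B]\le\delta\sum_t\mathbb E[Y_t;\,t\in B,\,L\ge t]\le3\delta\,\mathbb E\big[-|B|\log P(\omega)\big]\le6N\delta H(\omega).$$
This proves the upper bound.

If $\lambda=0$, the limit follows immediately. If $\lambda>0$, Theorem 4 applies with $k=N-2$. It gives $\kappa_L=\log2=H(\omega)$ with probability at least $\lambda-o(1)$. ∎

For $\beta_k=\beta_0\rho^k$, the limit is $\max\{0,2\rho-1\}$ for every $N$. As $\rho\to1$, it approaches the complete failure of an ordinary prediction market on parity.

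## 6. Practical Considerations

**Choosing a Schedule:** Our results characterize the schedules that a platform can use without knowing the prior or the closing rate.

**Corollary 1.** Suppose traders hold one piece each and move cyclically.

1. For fixed $N$, every equilibrium aggregates in one round for all priors and all $\delta$ if and only if (Lin) holds.
2. An infinite schedule has this property for every $N\ge2$ if and only if $\beta_{k+1}\le\beta_k/2$ for all $k$.

*Proof.* Sufficiency in the first claim is Theorem 2. For necessity, the failure probability in Theorem 4 stays bounded away from zero, while $\Pr(L<N)\le N\delta$. For small $\delta$, the price is therefore wrong at some time $t\ge N$ with positive probability.

For the second claim, halving implies (Lin). Conversely, (Lin) with $N=k+2$ requires $2\Delta_k\ge\beta_k$. ∎

The platform's worst-case loss is $\beta_0\log n$, and (Lin) forces $\beta_0\ge N\beta_{N-1}$. To offer the last holder liquidity $b$ with the first guarantee, the smallest possible worst-case loss is thus $Nb\log n$. The linear schedule attains it. A schedule that works for every number of traders requires at least $2^{N-1}b\log n$.

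**Fixed Bounties:** A platform might instead keep liquidity constant at $b$ and pay a cash bounty $c>0$ per piece. The construction in Theorem 4 applies with $k=N-2$ and monetary payoffs $v_j=c$ for $j\le N-2$ and $v_{N-1}=c+b\log2$. By the left side of (4), the market then closes at the uniform price with probability at least
$$\frac{b\log2}{b\log2+2c}-o(1).$$
No fixed bounty therefore gives one-round aggregation at every closing rate. A bounty remains available after other traders submit, so it creates no competition to go first.

## 7. Discussion

Under exogenous resolution, all decreasing liquidity schedules induce full submission from traders who act once. With returning traders, the shape of the schedule determines whether information is aggregated. In our model, halving gives immediate aggregation, and a linear decline gives one-round aggregation when the order is known. Both guarantees cover every finite prior and every equilibrium.

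Three assumptions deserve further study. First, traders know how much evidence each of them holds, so withholding is visible. Our proofs do not cover private holdings or quality scores that depend on content. Second, all private information is verifiable, whereas real traders also have knowledge they cannot submit. Third, resolution is exogenous. When evidence determines the outcome, a trader who leaves still cares about what others submit, and our deviation arguments no longer apply. It also remains open how slowly liquidity can fall under uniformly random arrivals if the price need only be correct once everyone has moved.
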